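# Refinement from a Single Lemma: Social Rankings in Abstract Argumentation Revisited

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we simplify the proof of the main result of Bengel, Buraglio, Maly and Skiba on ranking the arguments of a finite argumentation framework. The result concerns a social ranking function that satisfies Pareto-efficiency and Independence from the worst set, applied to a ranking of sets whose maximal elements are the extensions. It says that skeptically accepted arguments then come first and rejected arguments last. We obtain both halves of this statement, and the Dominating set property, from one short lemma. We also shorten the proof of their necessary condition for conflict-free semantics. Their necessary condition for admissible semantics is false as stated, and we prove a corrected version that adds the principle Self-Contradiction.

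## 1 Introduction

An extension-based semantics sorts the arguments of a debate into those that belong to all extensions, those that belong only to some, and those that belong to none (Dung 1995). Argument-ranking semantics make finer distinctions (Amgoud and Ben-Naim 2013), but they need not respect this classification. Bengel et al. (2025) showed how to have both. They first rank the sets of arguments, following Skiba et al. (2021), and then pass to single arguments by a *social ranking function*. Their main result is that the outcome refines the classification, provided that the maximal sets are the extensions and the function satisfies *Pareto-efficiency* and *Independence from the worst set*.

Bengel et al. draw three consequences from these two axioms: the *Dominating set* property, compatibility with credulous acceptance, and compatibility with skeptical acceptance. These are their Theorems 1, 2 and 3 (we use the numbering of the long version), and each has its own proof.

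In this paper, we show that one short argument gives all three under the original hypotheses. We keep the strategy of Bengel et al., which is to apply Pareto-efficiency to a coarser ranking. The simplification comes from two observations. First, once we disregard the sets that contain both of the objects being compared, the three statements have a common premise. Second, the coarser ranking can be obtained by capping ranks at a constant, and then the conditions of both axioms can be read off directly.

After the preliminaries (Section 2), we prove the lemma (Section 3). We then derive the main result, treat the necessary conditions, and verify the two axioms for the lexicographic excellence operator (Section 4). We close with related work (Section 5) and a summary (Section 6). The proofs use only the definitions.

## 2 Preliminaries

In this section, we fix the notions from abstract argumentation that we need. They are those used by Bengel et al. (2025).

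**Abstract Argumentation Frameworks.** An *argumentation framework* (AF) is a pair $F=(A,R)$ of a finite set $A$ of arguments and an attack relation $R\subseteq A\times A$. An argument $a$ is *self-attacking* if $(a,a)\in R$. A set $E\subseteq A$ *defends* $a$ if each attacker of $a$ is attacked by a member of $E$. We write
$$CF(E)=R\cap(E\times E),\qquad UD(E)=\{a\in E\mid E\text{ does not defend }a\}.$$
The set $E$ is *conflict-free* ($cf$) if $CF(E)=\emptyset$, and *admissible* ($ad$) if also $UD(E)=\emptyset$. An admissible set is *complete* ($co$) if it contains every argument it defends.

An *extension-based semantics* $\sigma$ assigns to each AF $F$ a family $\sigma(F)\subseteq\mathcal P(A)$ of *extensions*. We write $sk_\sigma(F)$, $cred_\sigma(F)$ and $rej_\sigma(F)$ for the sets of arguments lying in every, in some, and in no extension, respectively.

**Argument-ranking Semantics.** An *argument-ranking semantics* assigns to each AF a preorder $\succeq_F$ on its arguments, with strict part $\succ_F$.

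**Definition 1.** An argument-ranking semantics satisfies the following principles if the stated condition holds for all AFs $F$ and all arguments $a,b$ of $F$.

- *$\sigma$-Compatibility* ($\sigma$-C): $a\succ_F b$ whenever $a\in cred_\sigma(F)$ and $b\in rej_\sigma(F)$.
- *$\sigma$-skeptical-Compatibility* ($\sigma$-sk-C): $a\succ_F b$ whenever $a\in sk_\sigma(F)$ and $b\notin sk_\sigma(F)$.
- *Self-Contradiction* (SC): $a\succ_F b$ whenever $b$ is self-attacking and $a$ is not.

The conjunction of $\sigma$-C and $\sigma$-sk-C is called *$\sigma$-Refinement*.

**Extension-ranking Semantics.** An *extension-ranking semantics* $\tau$ assigns to each AF a preorder $\sqsupseteq^\tau_F$ on $\mathcal P(A)$, not necessarily total. We write $\sqsupset$ for the strict part of $\sqsupseteq$, and call $E$ *maximal* if there is no $E'\sqsupset E$.

**Definition 2.** The semantics $\tau$ satisfies *$\sigma$-generalisation* if, for every AF $F$, the maximal sets of $\sqsupseteq^\tau_F$ are exactly the members of $\sigma(F)$.

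The necessary conditions concern two particular semantics.

**Definition 3.** Under $r\text{-}cf$, we have $E\sqsupseteq E'$ iff $CF(E)\subseteq CF(E')$. Under $r\text{-}ad$, we have $E\sqsupseteq E'$ iff either $CF(E)\subsetneq CF(E')$, or $CF(E)=CF(E')$ and $UD(E)\subseteq UD(E')$.

Under $r\text{-}ad$, the admissible sets are tied with each other and lie strictly above all other sets. As $\emptyset$ is admissible, they are exactly the maximal sets.

## 3 Social Ranking

Let $S$ be a finite set. A *social ranking function* $\xi$ (Moretti and Öztürk 2017) turns each preorder $\sqsupseteq$ on $\mathcal P(S)$ into a preorder $\succeq_\sqsupseteq$ on $S$. Following Bengel et al., we measure the quality of a set by its rank.

**Definition 4.** The *rank* $\operatorname{rank}_\sqsupseteq(X)$ is the largest $k$ for which there is a chain $X_1\sqsupset\dots\sqsupset X_k=X$.

Thus the sets of rank 1 are the maximal sets, and $X\sqsupset Y$ implies $\operatorname{rank}_\sqsupseteq(X)<\operatorname{rank}_\sqsupseteq(Y)$.

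**Definition 5.** The following axioms for $\xi$ range over all preorders on $\mathcal P(S)$ and all $x,y\in S$.

- *Pareto-efficiency.* If $\operatorname{rank}_\sqsupseteq(Z\cup\{x\})\le\operatorname{rank}_\sqsupseteq(Z\cup\{y\})$ for all $Z\subseteq S\setminus\{x,y\}$, with strict inequality for some such $Z$, then $x\succ_\sqsupseteq y$.
- *Independence from the worst set.* Let $w$ be the largest rank under $\sqsupseteq'$. Suppose that, in passing from $\sqsupseteq'$ to $\sqsupseteq$, the sets of rank less than $w$ keep their rank and the sets of rank $w$ receive rank at least $w$. Then $x\succ_{\sqsupseteq'}y$ implies $x\succ_\sqsupseteq y$.
- *Dominating set.* Say that $x$ *dominates* $y$ if some set $X\ni x$ satisfies $X\sqsupset Y$ for all $Y\ni y$. If $x$ dominates $y$, then $x\succ_\sqsupseteq y$.

The supposition in the second axiom says precisely that $\operatorname{rank}_{\sqsupseteq'}=\min(\operatorname{rank}_\sqsupseteq,w)$.

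We now introduce the common premise announced in the introduction.

**Definition 6.** A *witness for $x$ over $y$* is a set that contains $x$ but not $y$, and has smaller rank than every set that contains $y$ but not $x$.

**Example 1.** Let $F=(\{a,b,c\},\{(b,c),(c,b)\})$, and let $\tau$ satisfy $co$-generalisation. The sets of rank 1 are $\{a\}$, $\{a,b\}$ and $\{a,c\}$. The skeptically accepted argument $a$ does not dominate $b$, because $\{a,b\}$ is maximal. Definition 6 disregards this set, and $\{a\}$ is a witness for $a$ over $b$.

**Lemma 1.** *Let $\xi$ satisfy Pareto-efficiency and Independence from the worst set. If there is a witness for $x$ over $y$ under $\sqsupseteq$, then $x\succ_\sqsupseteq y$.*

*Proof.* Let $X$ be the witness, and put $w=\operatorname{rank}_\sqsupseteq(X)+1$ and $f=\min(\operatorname{rank}_\sqsupseteq,w)$. Define $U\sqsupseteq'V$ iff $f(U)\le f(V)$. The function $f$ takes the values $1,\dots,w-1$ along a longest chain ending in $X$, and the value $w$ at $\{y\}$. As no value is skipped, $f$ is the rank function of $\sqsupseteq'$. Since $X$ is a witness, every $Z\subseteq S\setminus\{x,y\}$ satisfies
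$$f(Z\cup\{x\})\le w=f(Z\cup\{y\}),$$
with strict inequality for $Z=X\setminus\{x\}$. Pareto-efficiency gives $x\succ_{\sqsupseteq'}y$, and Independence from the worst set gives $x\succ_\sqsupseteq y$. ∎

## 4 Argument-ranking Semantics via Social Rankings

Given $\xi$ and $\tau$, the argument-ranking semantics $\xi_\tau$ ranks the arguments of $F$ by applying $\xi$ to $\sqsupseteq^\tau_F$. We first pass from axioms for $\xi$ to principles for $\xi_\tau$, and then consider the converse.

### Sufficient Conditions

The following is the main result. Part (a) combines Theorems 2 and 3 of Bengel et al., and part (b) is their Theorem 1.

**Theorem 1.** *Let $\xi$ satisfy Pareto-efficiency and Independence from the worst set.*

*(a) If $\tau$ satisfies $\sigma$-generalisation, then $\xi_\tau$ satisfies $\sigma$-Refinement.*

*(b) The function $\xi$ satisfies Dominating set.*

*Proof.* By Lemma 1, it suffices to name a witness.

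(a) Let $a,b$ meet the premise of $\sigma$-C or of $\sigma$-sk-C. Either premise implies that some extension $E$ contains $a$ without $b$, and that no extension contains $b$ without $a$. The extensions are the sets of rank 1, so $E$ is a witness for $a$ over $b$.

(b) Let $x$ dominate $y$ through $X$. Then $X$ has smaller rank than every set containing $y$. In particular $y\notin X$, so $X$ is a witness for $x$ over $y$. ∎

The proof of (a) shows slightly more. Under the same hypotheses, $a\succ_F b$ holds whenever the extensions containing $b$ form a proper subfamily of those containing $a$.

### Necessary Conditions

A principle for $\xi_\tau$ constrains $\xi$ only on the *$\tau$-realisable* preorders, that is, those of the form $\sqsupseteq^\tau_F$. For $r\text{-}cf$ and $r\text{-}ad$, we can describe domination in these preorders by comparing the dominating set with a singleton.

**Lemma 2.** *Let $x,y$ be arguments of an AF $F$, and consider the conditions*

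1. *$y$ is self-attacking and $x$ is not;*
2. *$x\in cred_{ad}(F)$ and $y\in rej_{ad}(F)$.*

*Under $r\text{-}cf$, $x$ dominates $y$ iff (1) holds. Under $r\text{-}ad$, $x$ dominates $y$ iff (1) or (2) holds.*

*Proof.* If (1) holds, then $x$ dominates $y$ through $\{x\}$ under both semantics. If (2) holds, it does so under $r\text{-}ad$ through any admissible set containing $x$.

Conversely, let $x$ dominate $y$ through $X$. Then $y\notin X$ and $X\sqsupset\{y\}$. Under both semantics we get $CF(X)\subseteq CF(\{y\})\subseteq\{(y,y)\}$, and so $CF(X)=\emptyset$. If $y$ is self-attacking, this gives (1). Otherwise $CF(\{y\})=CF(X)$, so the semantics must be $r\text{-}ad$, and $UD(X)\subsetneq UD(\{y\})\subseteq\{y\}$. Hence $X$ is admissible. No set containing $y$ is maximal, so none is admissible. This gives (2). ∎

**Theorem 2.** *Let $\xi$ be any social ranking function.*

*(a) $\xi_{r\text{-}cf}$ satisfies $cf$-C iff $\xi$ satisfies Dominating set on all $r\text{-}cf$-realisable preorders.*

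*(b) $\xi_{r\text{-}ad}$ satisfies both $ad$-C and SC iff $\xi$ satisfies Dominating set on all $r\text{-}ad$-realisable preorders.*

*Proof.* Condition (1) of Lemma 2 is the premise of SC. It is also the premise of $cf$-C, because an argument lies in a conflict-free set iff it is not self-attacking. Condition (2) is the premise of $ad$-C. So the two sides of each equivalence demand $x\succ y$ for the same pairs. ∎

Part (a) contains Theorem 5 of Bengel et al. Their Theorem 6 asserts the forward implication of (b) from $ad$-C alone. By Lemma 2, that conclusion is valid for the pairs in which $y$ is not self-attacking. In general it fails.

**Example 2.** Let $\xi$ be *plurality*, which ranks objects by the number of sets of rank 1 that contain them. Under $r\text{-}ad$ this number is positive exactly for the credulously accepted arguments, so $\xi_{r\text{-}ad}$ satisfies $ad$-C. Now take
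$$F=(\{x,y\},\{(y,y),(y,x)\}).$$
By Lemma 2, $x$ dominates $y$. However, $\emptyset$ is the only admissible set, so both arguments score zero and $x\succ_F y$ fails. The example works equally well if ties are replaced by incomparability.

The gap in the original proof is in its case (2). There $X$ and $\{y\}$ are compared by their undefended arguments, which presupposes that $\{y\}$ has no conflict.

### The Lexicographic Excellence Operator

It remains to see that the axioms of Theorem 1 can be met. Let $x_k$ be the number of sets of rank $k$ that contain $x$. The operator *lex-cel* (Bernardi, Lucchetti, and Moretti 2019) compares the sequences $(x_1,x_2,\dots)$ lexicographically. Thus $x\succ y$ iff the two sequences differ and $x_k>y_k$ at the first index $k$ where they do. The first half of the next statement is Theorem 7 of Bengel et al., who note the second half without proof.

**Theorem 3.** *Lex-cel satisfies Pareto-efficiency and Independence from the worst set.*

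*Proof.* Assume the premise of Pareto-efficiency. Swapping $x$ and $y$ maps the sets containing $y$ bijectively onto those containing $x$. It never raises the rank, and it lowers the rank at least once. Hence $x_1+\dots+x_k\ge y_1+\dots+y_k$ for every $k$, with strict inequality for some $k$. The least such $k$ is the first index where the sequences differ, and there $x_k>y_k$.

Next, let $\sqsupseteq'$, $\sqsupseteq$ and $w$ be as in the independence axiom, and let $x\succ_{\sqsupseteq'}y$. Under $\sqsupseteq'$, both sequences vanish after index $w$ and sum to $2^{|S|-1}$, so they first differ at an index less than $w$. The entries at indices less than $w$ are unchanged under $\sqsupseteq$, so $x\succ_\sqsupseteq y$. ∎

By Theorem 1, $\text{lex-cel}_\tau$ therefore satisfies $\sigma$-Refinement whenever $\tau$ satisfies $\sigma$-generalisation.

## 5 Related Work

The closest work is that of Bengel et al. (2025). The setting, the statement of Theorem 1 and the plan of applying Pareto-efficiency to a coarser preorder are theirs, and we know of no proof of Theorem 1 by other authors. They carry out the plan three times. For $\sigma$-C and for $\sigma$-sk-C, they set up a two-level ranking and exclude a violation of the Pareto inequalities by two different indirect arguments. For Dominating set, they delete comparisons from the given preorder, and then need two chain arguments to determine the largest rank that remains. In Lemma 1 the new rank function is prescribed, and one displayed inequality replaces the three verifications of the Pareto premise. Similarly, Lemma 2 replaces their two separate treatments of necessity.

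Independence from the worst set is due to Bernardi, Lucchetti, and Moretti (2019). Merging the lowest classes of a total preorder and restoring them by this axiom is a standard step in characterisations of lex-cel; see, for example, Suzuki, Aleandri, and Moretti (2025). Our cap on the rank is that step, adapted to arbitrary preorders. The latter paper also discusses plurality, and uses an axiom that amounts to skeptical compatibility for two-level rankings.

On total preorders, Pareto-efficiency is the *strict desirability* axiom of Aleandri, Fritz, and Moretti (2024), who characterise lex-cel by it together with Independence from the worst set, symmetry and coalitional anonymity. Such characterisations assume totality and further axioms, so they do not give Theorem 1. Finally, the idea of comparing two objects only through the sets that contain exactly one of them is familiar from *ceteris paribus* comparisons (Haret et al. 2018).

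## 6 Conclusion

We have reduced the refinement theorem to one fact. Under Pareto-efficiency and Independence from the worst set, $x$ is ranked above $y$ as soon as some set containing $x$ without $y$ has smaller rank than every set containing $y$ without $x$. Dominating set is an instance of this fact and, under $\sigma$-generalisation, so are both compatibility principles. On realisable preorders, Dominating set is equivalent to $cf$-C for $r\text{-}cf$, and to $ad$-C together with SC for $r\text{-}ad$. A natural next step is to describe domination in the same way for the complete, preferred, grounded and semi-stable extension rankings.
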